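# Convergent Trial Points and a Linear Rate in Value for Solvable Semi-Infinite Linear Programs with a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a cutting-plane method for semi-infinite linear programs whose feasible region may be unbounded or have empty interior. Suppose that the program has an optimal solution and satisfies a Hölder error bound, which is weaker than the linear error bound of Hu (1996). Then the sequence of all points at which the method examines the constraints has finite length and converges to an optimal solution, and its objective values converge at a linear rate. Neither the constants of the error bound nor a ball containing a solution need be known. For semialgebraic data the error bound is automatic, and the points themselves converge at a linear rate. This covers every semidefinite program that has an optimal solution, even one with a duality gap. For a solvable program in $n$ variables satisfying Hu's bound, a version based on centroids reaches accuracy $\epsilon$ after $O(n\log(1/\epsilon))$ inexact subproblems as $\epsilon\to0$. All results assume exact real arithmetic.

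**Key words:** Semi-infinite linear programming, cutting planes, error bounds, linear convergence.

## 1. Introduction

We study the problem

$$\begin{array}{lll}\text{(SIP)}&\text{maximize}&c^Tx\\&\text{subject to}&a(u)^Tx-b(u)\le0\quad\text{for all }u\in U,\end{array}$$

where $x\in R^n$, $n\ge2$, $\|c\|=1$, $U$ is any nonempty set, and $a:U\to R^n$ and $b:U\to R$ are bounded. We assume throughout that (SIP) is feasible. The constraints are accessed only by solving, inexactly, the subproblem $\sup\{a(u)^Tx-b(u):u\in U\}$ at *trial points* $x$.

Hu (1996) alternates a step along $c$ with a projection onto a nearly most violated constraint. Her or his main theorem states that, under a global linear error bound, the whole sequence converges to an optimal solution whenever one exists. The feasible region may be unbounded and the work per iteration does not grow, but no rate is given. Later methods of this kind treat convex objectives and random constraints under a linear error bound (Nedić 2011), with the rate $O(k^{-1/2})$ for general convex objectives (Chakraborty and Nedić 2026).

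Linear rates are known for cutting-plane methods (see Levin (1965), Nemirovski and Yudin (1983), Kortanek and No (1993), Vaidya (1996), and, recently, Gladin (2026)). These methods start from a bounded set containing a solution. Their guarantees concern selected or averaged points, and do not assert that the trial points converge. The closest results we know on all the points visited are the bounds of Argue *et al.* (2019) on total movement in nested convex bodies, and of Gollapudi *et al.* (2021) on cutting-plane regret. Neither is a theorem on linear convergence to an optimal solution. For degenerate conic programs, the analysis of splitting methods by Ryu *et al.* (2019) relies on strong duality.

This paper presents a method for which the hypothesis of Hu's theorem is weakened and the conclusion is strengthened.

- If an optimal solution exists and a Hölder error bound holds, with unknown exponent, then the trial points have finite length and converge to an optimal solution. Their objective values converge at a linear rate (Theorem 1).
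- If that error bound holds but no optimal solution exists, then a designated subsequence approaches feasibility and the optimal value (Theorem 2).
- For every solvable program with semialgebraic data, the trial points themselves converge at a linear rate, without any constraint qualification (Theorem 3).
- For solvable programs satisfying Hu's error bound, a version of the method needs a number of subproblems of the same order, as $\epsilon\to0$, as the center-of-gravity method (Theorem 4).

Here a *linear rate* means a bound $Cq^k$ with $q<1$, where $k$ counts subproblems. The method is not Hu's iteration. Its cheaper version uses $O(n^2)$ operations per iteration on average instead of $O(n)$, and it requires more accurate subproblem solutions.

The outer iteration is an inexact proximal point method (Rockafellar 1976). Shallow cuts and the rounding of convex bodies are classical (Grötschel *et al.* 1988; Betke and Henk 1993). Lemma 5 adds error terms to the length argument of Manselli and Pucci (1991) and Daniilidis *et al.* (2015). We add two devices. The first carries the localization set from one proximal subproblem to the next, so that each needs only boundedly many trial points, all close to its solution. The second uses the distance travelled to adapt to the unknown exponent.

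## 2. Preliminaries

Write $S$, $v^*$ and $S^*$ for the feasible region, the optimal value and the optimal set. Norms are Euclidean. Let $\pi(x)$ be the projection of $x$ onto $S$, and put

$$d(x)=\|x-\pi(x)\|,\qquad r(x)=\sup\{(a(u)^Tx-b(u))^+:u\in U\},$$

where $t^+=\max\{t,0\}$. The function $r$ is convex and vanishes exactly on $S$. It is Lipschitz with constant $M=\max\{1,\sup_u\|a(u)\|\}$. Hu assumes the first of the following conditions, and we assume the second.

CONDITION A. There is $\tau>1$ such that $d(x)\le\tau r(x)$ for all $x$.

CONDITION H. There are $\tau\ge1$ and $0<\gamma\le1$ such that $d(x)\le\tau(1+\|x\|)^2r(x)^\gamma$ for all $x$.

Condition A implies Condition H with $\gamma=1$. So does the Slater condition $\sup_u(a(u)^T\bar x-b(u))=-\delta<0$. Indeed, $x+t(\bar x-x)$ is then feasible for $t=r(x)/(r(x)+\delta)$ (Robinson 1975).

For a third example, call a set or function *tame* if it is globally subanalytic. Tameness is preserved by algebraic operations, composition, suprema over tame sets, and taking distances to tame sets. Thus $r$ is tame if $U$, $a$ and $b$ are semialgebraic. It is also tame if $U$ is a compact box and $a,b$ are real analytic near $U$.

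FACT 1 (see van den Dries and Miller (1996)).
(a) Let $f_1,f_2$ be continuous tame functions on a compact tame set, with $f_1=0$ wherever $f_2=0$. Then $|f_1|\le C|f_2|^\gamma$ for some $C$ and $0<\gamma\le1$.
(b) If $\phi:(0,\infty)\to R$ is tame, then either $\phi(\mu)=0$ for all large $\mu$, or $\mu^\alpha\phi(\mu)$ has a finite nonzero limit as $\mu\to\infty$ for some real $\alpha$.

Suppose that $r$ is tame. In the variable $x/(1+\|x\|)$, the functions $d(x)/(1+\|x\|)^2$ and $r(x)/(1+\|x\|)^2$ extend continuously by zero to the closed unit ball, and they have the same zeros. Hence Fact 1(a) gives Condition H. For explicit exponents in the semidefinite case, see Sturm (2000).

We next describe the cuts. For a convex body $Q$ with centroid $m$, let

$$\beta(Q,g)=\max_{x\in Q}g^T(x-m),\qquad W(Q,g)=\beta(Q,g)+\beta(Q,-g).$$

Thus $W(Q,g)$ is the length of the range of $g^Tx$ on $Q$.

FACT 2.
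(a) $\beta(Q,-g)\le n\beta(Q,g)$ (see Bonnesen and Fenchel (1934)).
(b) A closed half-space containing $m$ contains at least one third of the volume of $Q$ (Grünbaum 1960).

To *cut $Q$ by $g\ne0$* is to replace $Q$ by a body containing

$$Q_g=\{x\in Q:g^T(x-m)\le\beta(Q,g)/(2n)\}.$$

Either of the following rules may be used. Each also specifies how to *initialize* $Q$ from a parallelepiped $P$.

*Centroid rule.* Initialize by $Q:=P$ and cut by $Q:=Q_g$. Let $m^+$ maximize $g^Tx$ on $Q$. The body $\frac1{2n}m^++(1-\frac1{2n})Q$ lies in $Q$, has at least half its volume, and has its centroid on the cutting hyperplane. By Fact 2(b), a cut removes at least one sixth of the volume. Put $\kappa=6$.

*Ellipsoid rule.* Initialize by the ellipsoid that circumscribes $P$ as a ball circumscribes a cube. To cut, use affine coordinates $\xi$ in which $Q$ is the unit ball and $Q_g=\{\xi\in Q:\xi_1\le t\}$, where $t=1/(2n)$. The new ellipsoid is

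$$\{\xi:\|\xi\|^2+t(\xi_1+1)(\xi_1-t)\le1\}\supseteq Q_g .$$

Completing the square shows that the squared ratio of the new volume to the old is at most $(1+5t^2/4)^n/(1+t)\le\exp(-t/4)$. Put $\kappa=16n$.

Under both rules the initial body contains $P$ and has volume at most $n^{n/2}\operatorname{vol}P$. Each cut multiplies the volume by at most $\exp(-1/\kappa)$.

The method works in rounds. Round $j$ has an *anchor* $y^j$, a step length $\lambda_j$, a penalty $\nu_j$ and an accuracy $h_j$. It approximates the projection of $w^j=y^j+\lambda_jc$ onto $S$ by approximately minimizing

$$F_j(x)=\tfrac12\|x-w^j\|^2+\nu_jr(x).$$

It continues until it has found $n+1$ affinely independent approximate minimizers. These reveal the shape of a level set of $F_j$, from which the next round starts.

The growth of the penalty is governed by a nondecreasing function $\psi:[0,\infty)\to\{1,2,\dots\}$ chosen by the user.

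CONDITION P. $\sup\psi\ge1+4/\gamma$, where $\gamma$ is the exponent in Condition H.

The choice $\psi(t)=1+\lfloor t\rfloor$ satisfies Condition P for every $\gamma$. Under Condition A one may also take $\psi\equiv5$.

## 3. The Method

Let $\theta=(4n)^{2n+6}$ and $\sigma=6n/\sqrt\theta$. Then $\theta\ge10^6n^{10}$ and $\sigma<1/10$.

A *call at $x$* in round $j$ finds $\bar u\in U$ such that

$$a(\bar u)^Tx-b(\bar u)\ge\sup\{a(u)^Tx-b(u):u\in U\}-h_j/\nu_j .$$

It returns $\tilde r=(a(\bar u)^Tx-b(\bar u))^+$ and a vector $g$. Here $g=x-w^j+\nu_ja(\bar u)$ if $\tilde r>0$, and $g=x-w^j$ otherwise.

THE METHOD.

*Step 0.*
Choose any $y^1\in R^n$;
let $j=k=1$, $\lambda_1=\nu_1=\rho_0=\ell_0=1$ and $h_1=1/\theta$;
make a call at $y^1$, and let $P_1$ be a cube with center $y^1$ and side $4\|g\|+4$.

*Step 1.*
Initialize $Q$ from $P_j$, and let $i:=0$.

*Step 2.*
Let $m$ be the centroid of $Q$;
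if $i=0$, let $x^k:=m$;
otherwise, choose a unit vector $e$ with $e^T(m-z^0)\ge0$ and $e^T(z^l-z^0)=0$ for $1\le l<i$, let $m^+$ maximize $e^Tx$ on $Q$, and let $x^k:=m+(m^+-m)/(4n)$;
make a call at $x^k$.

*Step 3.*
If $W(Q,g)>16n^2h_j$, cut $Q$ by $g$;
otherwise, *accept* $x^k$: let $z^i:=x^k$, $\tilde r_i:=\tilde r$, $e^i:=e$ (if $i\ge1$), and $i:=i+1$;
in both cases let $k:=k+1$, and go to Step 2 if $i\le n$.

*Step 4.*
Let

$$\rho_j:=\Big(\|z^0-y^j\|^2+\nu_j\max_{0\le i\le n}\tilde r_i+36n^2h_j\Big)^{1/2},\qquad \ell_j:=\ell_{j-1}+\rho_j,\qquad \omega_j:=\theta^{\psi(\ell_j)},$$

$$R_j:=\{x:|(e^i)^T(x-z^0)|\le4n^2(e^i)^T(z^i-z^0),\ i=1,\dots,n\},$$

$$D_j:=40\,\theta\omega_j\rho_j^2/h_j,\qquad P_{j+1}:=z^0+D_j(R_j-z^0),$$

$$y^{j+1}:=z^0,\qquad\lambda_{j+1}:=\theta\lambda_j,\qquad\nu_{j+1}:=\theta\omega_j\nu_j,\qquad h_{j+1}:=\rho_j^2/\theta;$$

let $j:=j+1$ and go to Step 1. □

Note that $\lambda_j=\theta^{j-1}$, $\nu_j\ge\lambda_j^2$ and $36n^2h_j=\sigma^2\rho_{j-1}^2$. The numbers $\omega_j\ge\theta$ are nondecreasing. We write $j(k)$ for the round containing $x^k$.

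Let $p^j$ minimize $F_j$, and define

$$\Phi_j=F_j-F_j(p^j),\qquad\Psi_j(x)=\Phi_j(x)-\tfrac12\|x-p^j\|^2,$$

$$L_j=\{x:\Phi_j(x)\le h_j\},\qquad\hat L_j=\{x:\Phi_j(x)\le18n^2h_j\}.$$

Strong convexity gives $\Psi_j\ge0$. Expanding the squares gives

$$\nu_jr(x)-\lambda_jc^Tx=\Psi_j(x)+(y^j-p^j)^Tx+\text{constant}.\tag{1}$$

A call at $x$ satisfies $r(x)-h_j/\nu_j\le\tilde r\le r(x)$. Consequently

$$F_j(x')\ge F_j(x)+g^T(x'-x)+\tfrac12\|x'-x\|^2-h_j\quad\text{for all }x'.\tag{2}$$

The first three lemmas use neither Condition H nor Condition P. We begin with a single round.

LEMMA 1. *Suppose that $P_j$ is a parallelepiped containing $L_j$. Let $V_j$ be the volume of the initial body of round $j$ divided by $\operatorname{vol}L_j$.*

*(a) $L_j\subseteq Q$ throughout the round, and the round has $N_j\le n+1+\kappa\ln V_j$ trial points.*

*(b) Every accepted point lies in $\hat L_j$.*

*(c) $R_j$ is a parallelepiped containing $L_j$, and $\operatorname{vol}R_j\le(8n^3)^n\operatorname{vol}\Delta_j$, where $\Delta_j=\operatorname{conv}\{z^0,\dots,z^n\}$.*

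*(d) Every trial point $x$ of the round satisfies $|v^T(x-p^j)|\le2^nV_jW(L_j,v)$ for all $v\in R^n$. In particular, $\|x-p^j\|\le2^nV_j\rho_{j-1}$.*

*Proof.* (a) Suppose that $L_j\subseteq Q$ and that the trial point $x$ leads to a cut. Write $\beta=\beta(Q,g)$. By Step 2, $g^T(x-m)\le\beta/(4n)$. For $x'\in L_j$, (2) and Fact 2(a) give

$$g^T(x'-x)\le2h_j<\frac{W(Q,g)}{8n^2}\le\frac{(n+1)\beta}{8n^2}\le\frac\beta{4n}.$$

Hence $L_j\subseteq Q_g$. Since $L_j$ has positive volume, there are at most $\kappa\ln V_j$ cuts. There are $n+1$ acceptances.

(b) An accepted point $x$ and $p^j$ both lie in the current body $Q$. So (2) gives $\Phi_j(x)\le W(Q,g)+h_j\le18n^2h_j$.

(c) When $z^i$ is accepted, $i\ge1$, let $\alpha=(e^i)^T(m-z^0)\ge0$ and $\beta=\beta(Q,e^i)>0$. Then $(e^i)^T(z^i-z^0)=\alpha+\beta/(4n)>0$. By Fact 2(a), every $x\in L_j\subseteq Q$ satisfies

$$|(e^i)^T(x-z^0)|\le\alpha+n\beta\le4n^2(e^i)^T(z^i-z^0).$$

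Thus $L_j\subseteq R_j$. The matrix with entries $(e^i)^T(z^l-z^0)$ is triangular with positive diagonal. So the $e^i$ are linearly independent, and

$$\operatorname{vol}R_j=\frac{(8n^2)^n\prod_i(e^i)^T(z^i-z^0)}{|\det(e^1,\dots,e^n)|}=(8n^2)^n\,n!\,\operatorname{vol}\Delta_j .$$

(d) Let $v\ne0$, $W=W(L_j,v)$ and $t=\lfloor|v^T(x-p^j)|/W\rfloor$. Choose $t+1$ points $\xi$ on the segment from $p^j$ to $x$ whose values $v^T\xi$ are spaced $W$ apart. The sets $\frac12(\xi+L_j)$ lie in the current body $Q$ and have disjoint interiors. Hence $(t+1)2^{-n}\le V_j$, which proves the first claim. The second follows because $\Psi_j\ge0$ gives $\operatorname{diam}L_j\le\sqrt{8h_j}\le\rho_{j-1}$. □

By Lemma 1(b) and the definition of $\rho_j$, for $x\in\hat L_j$ and $0\le i\le n$,

$$\|x-p^j\|\le\rho_j,\qquad\Psi_j(x)\le\tfrac12\rho_j^2,\qquad\|y^j-p^j\|\le2\rho_j,\qquad\nu_jr(z^i)\le\rho_j^2.\tag{3}$$

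The next lemma is the central estimate. It bounds $V_j$ for $j\ge3$ regardless of how thin the level sets have become.

LEMMA 2. *For every $j$, $P_j$ is a parallelepiped containing $L_j$, so the method is well defined. Moreover,*

$$V_1\le(M\theta)^{2n},\qquad V_2\le(\omega_1^7\rho_1^2)^n,\qquad V_j\le\omega_{j-1}^{9n}\quad(j\ge3).$$

*Proof.* Let $g$ be the vector of Step 0. If $x\in L_1$ and $t=\|x-y^1\|$, then (2) gives $t^2/2\le\|g\|t+2h_1$. Hence $t\le2\|g\|+2$ and $L_1\subseteq P_1$. The side of $P_1$ is at most $12M$.

The vector $w^1-p^1$ is a subgradient of $r$ at $p^1$, so its norm is at most $M$. Therefore $\Phi_1(p^1+\xi)\le3M\|\xi\|$ for $\|\xi\|\le1$, and $L_1$ contains a cube of side $2/(3M\theta\sqrt n)$. Thus $V_1^{1/n}\le18nM^2\theta\le(M\theta)^2$.

Now suppose that Lemma 1 applies to round $j$, whose accepted points are $z^0,\dots,z^n$. Put

$$\Omega=\theta\omega_j\rho_j^2\ge\theta^2\rho_j^2,\qquad\hat z=z^0+\theta(p^j-y^j).$$

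By (1) and Step 4, $F_{j+1}$ differs by a constant from

$$G(x)=\tfrac12\|x-\hat z\|^2+\theta\Psi_j(x)+\theta(\omega_j-1)\nu_jr(x).$$

The three terms are nonnegative, so $\Phi_{j+1}=G-\min G\le G$. By (3), $\|\hat z-z^0\|\le2\theta\rho_j$ and $\|\hat z-p^j\|\le(2\theta+1)\rho_j$. Using (3) again,

$$G(z^i)\le2(\theta+1)^2\rho_j^2+\theta\omega_j\rho_j^2\le4\Omega\qquad(0\le i\le n).\tag{4}$$

Let $x\in\hat L_{j+1}$. Then $G(x)\le4\Omega+\sigma^2\rho_j^2/2\le9\Omega/2$. Bounding each term of $G$ separately gives $\|x-\hat z\|\le3\sqrt\Omega$, $\Psi_j(x)\le2\Omega$, and

$$\|x-z^0\|\le5\sqrt\Omega,\qquad\|x-p^j\|\le6\sqrt\Omega,\qquad\nu_{j+1}r(x)\le9\Omega.\tag{5}$$

Hence $\Phi_j(x)\le20\Omega=D_jh_j/2$. By convexity, $x'=p^j+(2/D_j)(x-p^j)$ lies in $L_j$. Both $x'$ and $p^j$ lie in $R_j$, which is symmetric about $z^0$. So

$$x-z^0=\tfrac12D_j(x'-z^0)-(\tfrac12D_j-1)(p^j-z^0)\in D_j(R_j-z^0).$$

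Thus $L_{j+1}\subseteq P_{j+1}$, and Lemma 1 applies to round $j+1$. The accepted points of that round satisfy (5). Hence $\rho_{j+1}^2\le35\Omega$, that is,

$$\rho_{j+1}^2/h_{j+1}\le35\theta^2\omega_j.\tag{6}$$

By (4) and convexity, $\Phi_{j+1}\le4\theta^2\omega_jh_{j+1}$ on $\Delta_j$. So $L_{j+1}$ contains the image of $\Delta_j$ under the homothety with center $p^{j+1}$ and ratio $1/(4\theta^2\omega_j)$. With Lemma 1(c), this gives

$$V_{j+1}^{1/n}\le\sqrt n\cdot D_j\cdot8n^3\cdot4\theta^2\omega_j=1280\,n^{7/2}\theta^3\omega_j^2\,\rho_j^2/h_j .$$

For $j=1$ the right side is at most $\omega_1^7\rho_1^2$. For $j\ge2$, inequality (6) for the preceding round bounds it by $44800\,n^{7/2}\theta^5\omega_j^3\le\omega_j^9$. □

For $x\in\hat L_j$ and $\bar x\in S$, comparing $F_j(x)$ with $F_j(\bar x)$ gives

$$\|x-w^j\|^2+2\nu_jr(x)\le\|\bar x-w^j\|^2+\sigma^2\rho_{j-1}^2.\tag{7}$$

Expanding the squares and using $\|y^{i+1}-y^i\|\le\rho_i$, we obtain

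$$\begin{aligned}\|x-y^j\|^2+2\nu_jr(x)+2\lambda_jc^T(\bar x-x)&\le\|\bar x-y^j\|^2+\sigma^2\rho_{j-1}^2\\&\le2(\|\bar x-y^1\|+\ell_{j-1})^2.\end{aligned}\tag{8}$$

Below, $C$ denotes constants that may depend on the problem and the run, but not on $j$ or $k$.

LEMMA 3. *Suppose that $\{\ell_j\}$ is bounded. Then $\{V_j\}$ and $\{N_j\}$ are bounded, $\sum_k\|x^k-y^{j(k)+1}\|<\infty$, and $\sum_k\|x^{k+1}-x^k\|<\infty$. The sequences $\{x^k\}$ and $\{y^j\}$ converge to the same point $x^*\in S^*$, and*

$$r(x)+(v^*-c^Tx)^+\le C/\lambda_j\quad\text{for all }x\in\hat L_j.\tag{9}$$

*Proof.* The $\omega_j$ are bounded, so $V_j$ and $N_j$ are bounded by Lemmas 1 and 2. Since $\sum\rho_j<\infty$, the anchors have finite length and converge to a point $x^*$. By Lemma 1(d) and (3), a trial point of round $j$ satisfies

$$\|x^k-y^{j+1}\|\le C\rho_{j-1}+\rho_j.\tag{10}$$

As the $N_j$ are bounded, both sums are finite and $x^k\to x^*$.

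By (3), the sets $\hat L_j$ are uniformly bounded. Fix $\bar x\in S$. Then (8) and $\nu_j\ge\lambda_j^2$ give $r(x)\le C/\lambda_j$ and $c^T(\bar x-x)\le C/\lambda_j$ on $\hat L_j$. Taking $x=y^{j+1}$ and passing to the limit shows that $x^*\in S$ and $c^Tx^*\ge c^T\bar x$. Hence $x^*\in S^*$. The choice $\bar x=x^*$ gives (9). □

It remains to bound $\ell_j$. We first show that, when the penalty grows fast enough, the accepted points are close to $\pi^j=\pi(w^j)$.

LEMMA 4. *Suppose that Condition H holds and that, for some $0<\chi\le1$,*

$$\nu_j\ge\chi\lambda_j^{2+4/\gamma}\quad\text{for all }j.\tag{11}$$

*Let $\bar x\in S$, $B=1+\|y^1\|+\|\bar x\|$ and $K=(432\tau B^5/\chi)^{1/2}$. Then $\rho_j\le4B\lambda_j$, and every accepted point $z$ of round $j$ satisfies*

$$d(z)\le K^2/\lambda_j^2,\qquad\|z-\pi^j\|^2+2\nu_jr(z)\le\sigma^2\rho_{j-1}^2+K^2/\lambda_j.\tag{12}$$

*Proof.* We show by induction that $\|y^j-\bar x\|\le B\lambda_j$ and $\rho_{j-1}\le B\lambda_j$. Both hold for $j=1$. If they hold for $j$, then $d(w^j)\le2B\lambda_j$. Inequality (7), with $\pi^j$ as the feasible point, gives

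$$\|z-w^j\|^2+2\nu_jr(z)\le d(w^j)^2+\sigma^2\rho_{j-1}^2\le5B^2\lambda_j^2.\tag{13}$$

Thus $\|z-y^j\|\le(1+\sqrt5)B\lambda_j$ and $\nu_jr(z)\le3B^2\lambda_j^2$. It follows that $\rho_j\le4B\lambda_j$ and $\|z-\bar x\|\le5B\lambda_j$, which completes the induction.

Since $1+\|z\|\le6B\lambda_j$, Condition H and (11) give

$$d(z)\le36\tau B^2\lambda_j^2\,(3B^2\lambda_j^2/\nu_j)^\gamma\le\frac{108\tau B^4}{\chi\lambda_j^2}=\frac{K^2}{4B\lambda_j^2}.$$

By the variational inequality for a projection,

$$(w^j-\pi^j)^T(z-\pi^j)\le(w^j-\pi^j)^T(z-\pi(z))\le d(w^j)d(z)\le K^2/(2\lambda_j).$$

Hence $\|z-w^j\|^2\ge\|z-\pi^j\|^2+d(w^j)^2-K^2/\lambda_j$. Substituting this in (13) proves (12). □

LEMMA 5. *Let $\bar x\in S^*$ and $\Gamma=6\sqrt{n+1}\,(4n)^n$. For every $J$,*

$$\sum_{j=1}^J\|\pi^j-y^j\|\le\Gamma\Big(\|y^1-\bar x\|+\sum_{j=1}^J\|y^{j+1}-\pi^j\|\Big).$$

*Proof.* The map $T_j(y)=\pi(y+\lambda_jc)$ is nonexpansive. For $x\in S$ it satisfies

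$$\|x-y\|^2\ge\|x-T_j(y)\|^2+\|T_j(y)-y\|^2+2\lambda_jc^T(x-T_j(y)).\tag{14}$$

Taking $x=y$ shows that $T_j$ does not decrease the objective on $S$ and fixes every point of $S^*$. Put $E_l=\sum_{j<l}\|y^{j+1}-\pi^j\|$ and $\delta_j=\|\pi^j-y^j\|$. Then $\|y^l-\bar x\|\le\|y^1-\bar x\|+E_l$.

Let $\varepsilon=1/(2\sqrt{n+1})$. Choose an $\varepsilon$-net $\mathcal N$ of the unit sphere with at most $(1+2/\varepsilon)^n\le(4n)^n$ points.

Fix $j\le J$ with $\delta_j>0$, and define $t^j=y^j$ and $t^{l+1}=T_l(t^l)$ for $l\ge j$. Then $\|t^l-y^l\|\le E_l-E_j$. For $l>j$, the points $t^l$ are feasible and their objective values are nondecreasing. For $j<l\le l'$, repeated use of (14) with $x=t^{l'}$ gives

$$\|t^{l'}-t^l\|\le\|t^{l'}-y^j\|,\qquad\delta_j\le\|t^{l'}-y^j\|.$$

The first inequality implies $(t^l-y^j)^T(t^{l'}-y^j)\ge0$. So the unit vectors $\xi^l=(t^l-y^j)/\|t^l-y^j\|$, $j<l\le J+1$, have nonnegative inner products.

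Let $v$ be the point of least norm in their convex hull. It is a convex combination of at most $n+1$ of them, so $\|v\|^2\ge1/(n+1)$. Also $v^T\xi^l\ge\|v\|^2$ for each $l$. Assign to $j$ a vector $e\in\mathcal N$ within $\varepsilon$ of $v/\|v\|$. Then $e^T\xi^l\ge\varepsilon$, and therefore

$$e^Ty^l+E_l\ge e^Ty^j+E_j+\varepsilon\delta_j\qquad(j<l\le J+1).$$

For a fixed $e$, add these inequalities over the indices $j$ to which $e$ is assigned. Each time take $l$ to be the next such index, or $J+1$ for the last one. The sum telescopes, and shows that the corresponding terms $\varepsilon\delta_j$ total at most $2\|y^1-\bar x\|+3E_{J+1}$. Summing over $\mathcal N$ proves the lemma. □

THEOREM 1. *Suppose that Conditions H and P hold and $S^*\ne\emptyset$. Then $\{x^k\}$ and $\{y^j\}$ converge to the same optimal solution, and*

$$\sum_k\|x^{k+1}-x^k\|<\infty,\qquad\sum_kd(x^k)<\infty.$$

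*Moreover, there are $C$ and $0<q<1$ such that, for all $k$,*

$$|c^Tx^k-v^*|\le Cq^k,\qquad|c^Ty^{j(k)}-v^*|+d(y^{j(k)})\le Cq^k.$$

*Proof.* Suppose first that (11) holds. Apply Lemma 4 with $\bar x\in S^*$, and put $\eta_j=\sigma\rho_{j-1}+K\lambda_j^{-1/2}$. By (12),

$$\|y^{j+1}-\pi^j\|\le\eta_j,\qquad\rho_j\le\|\pi^j-y^j\|+3\eta_j.$$

Since $\sum_{j\le J}\eta_j\le\sigma\ell_J+2K$, Lemma 5 gives

$$\ell_J\le1+\Gamma B+(\Gamma+3)(\sigma\ell_J+2K).$$

We have $\Gamma+3\le2(4n)^{n+1}$, so $(\Gamma+3)\sigma\le3/(4n)<1/2$. As $K\ge B$, it follows that

$$\ell_J\le6(\Gamma+3)K\le\sqrt\theta\,K\quad\text{for all }J.\tag{15}$$

If $\{\ell_j\}$ were unbounded, Condition P would give $\psi(\ell_j)\ge1+4/\gamma$ for all large $j$. Then (11) would hold for some $\chi$, and (15) would be a contradiction. Hence $\{\ell_j\}$ is bounded, whether or not (11) holds, and Lemma 3 applies.

The sets $\hat L_j$ are uniformly bounded. By (9), Condition H and the inequality $c^Tx\le v^*+d(x)$,

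$$|c^Tx-v^*|+d(x)\le C\theta^{-\gamma j}\quad\text{for all }x\in\hat L_j.\tag{16}$$

This covers $y^{j+1}$ and $p^j$, and it gives $W(L_j,c)\le C\theta^{-\gamma j}$. Lemma 1(d) with $v=c$ now yields $|c^Tx^k-v^*|\le C\theta^{-\gamma j(k)}$. With $N=\sup N_j$ we have $j(k)\ge k/N$, so both rates hold with $q=\theta^{-\gamma/N}$.

Finally, $d(x^k)\le d(y^{j(k)+1})+\|x^k-y^{j(k)+1}\|$, which is summable by (16) and Lemma 3. □

When $S$ is unbounded, $v^*$ may be infinite or unattained. For that case Hu proves that the iterates approach $S$ and that their objective values have upper limit $v^*$. The next theorem gives a full limit. It concerns the anchors, which form a subsequence of the trial points.

THEOREM 2. *Suppose that Conditions H and P hold. Then $d(y^j)\to0$ and $c^Ty^j\to v^*$, even if $S^*=\emptyset$.*

*Proof.* By Theorem 1 we may assume $S^*=\emptyset$. Then $\ell_j\to\infty$ by Lemma 3, so (11) holds. By (12), $d(y^j)\le C/\lambda_j^2$. Hence $\limsup c^Ty^j\le v^*$.

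Apply the first inequality in (8) with $x=y^{j+1}$ and $\bar x=\pi(y^j)$:

$$\|y^{j+1}-y^j\|^2\le2\lambda_jc^T(y^{j+1}-y^j)+2\lambda_jd(y^j)+d(y^j)^2+\sigma^2\rho_{j-1}^2.$$

Together with (12), this gives $\rho_j^2\le2\lambda_jc^T(y^{j+1}-y^j)+3\sigma^2\rho_{j-1}^2+C$. Dividing by $\lambda_j$ and summing, we get

$$\tfrac12\sum_{j=1}^J\rho_j^2/\lambda_j\le2c^T(y^{J+1}-y^1)+C.$$

If the series diverges, then $c^Ty^j\to\infty$, and so $v^*=\infty$. If it converges, then $\rho_j=o(\sqrt{\lambda_j})$. Since $\lambda_j$ grows geometrically, also $\ell_j=o(\sqrt{\lambda_j})$. Now (8) gives $\liminf c^Ty^j\ge c^T\bar x$ for every $\bar x\in S$. □

We finish this section with a rate for the trial points themselves. Recall that Condition H is automatic when $r$ is tame.

THEOREM 3. *Suppose that $r$ is tame, $S^*\ne\emptyset$, and Condition P holds (for instance, $\psi$ is unbounded). Then there are $x^*\in S^*$, $C$ and $0<q<1$ such that $\|x^k-x^*\|\le Cq^k$ for all $k$.*

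*Proof.* Let $x^*$ be the limit from Theorem 1, and let $X$ be the closed unit ball about $x^*$. We consider only $j$ so large that $X$ contains $y^j$ and the accepted points of round $j$.

Fact 1(a) bounds $\operatorname{dist}(x,S^*)$ on $X$ by a constant times a positive power of $d(x)+|c^Tx-v^*|$. By (16), $\zeta_j=\operatorname{dist}(y^j,S^*)$ tends to zero at a linear rate.

Since $\{\ell_j\}$ is bounded, $\rho_j\to0$ and $\psi(\ell_j)$ is eventually a constant $s$. So $\mu_j=\nu_j/\lambda_j$ is eventually a constant multiple of $\lambda_j^s$. Define

$$\phi(\mu)=\max\{c^Tx-v^*-\mu r(x):x\in X\}.$$

This function is tame and nonnegative. By compactness it tends to zero as $\mu\to\infty$. We claim that $\lambda_j\phi(\mu_j/2)$ tends to zero at a linear rate.

The claim is clear if $\phi$ eventually vanishes. Otherwise, by Fact 1(b), $\phi(\mu)$ is asymptotic to a positive multiple of $\mu^{-\alpha}$ for some $\alpha>0$. Let $z=y^{j+1}$. For $x\in X$, (1) and (3) give

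$$\lambda_jc^Tx-\nu_jr(x)\le\lambda_jc^Tz-\nu_jr(z)+\tfrac12\rho_j^2+4\rho_j.$$

Also $\lambda_j(c^Tz-v^*)\le\lambda_j\phi(2\mu_j)+2\nu_jr(z)$ and $\nu_jr(z)\le\rho_j^2$. Therefore

$$\lambda_j\big(\phi(\mu_j)-\phi(2\mu_j)\big)\le2\rho_j^2+4\rho_j\to0.$$

The left side is asymptotic to a positive multiple of $\lambda_j^{1-\alpha s}$. Hence $\alpha s>1$, which proves the claim.

Now let $z$ be any accepted point of round $j$. Apply (8) with $\bar x$ the point of $S^*$ nearest to $y^j$, and use $\lambda_j(c^Tz-v^*)\le\lambda_j\phi(\mu_j/2)+\nu_jr(z)/2$. This gives

$$\|z-y^j\|^2+\nu_jr(z)\le2\lambda_j\phi(\mu_j/2)+\zeta_j^2+\sigma^2\rho_{j-1}^2.$$

Consequently

$$\rho_j^2\le4\lambda_j\phi(\mu_j/2)+2\zeta_j^2+3\sigma^2\rho_{j-1}^2.$$

As $3\sigma^2<1$, $\rho_j$ tends to zero at a linear rate. By (10), a trial point of round $j$ satisfies $\|x^k-x^*\|\le C\rho_{j-1}+\sum_{i\ge j}\rho_i$. The theorem follows because the $N_j$ are bounded. □

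## 4. Computational Cost and Examples

When $\psi$ is unbounded, the ratio $q$ in Theorem 1 depends on the problem and the run. When an exponent $\gamma$ is known, $\psi$ can be taken constant and the cost is explicit.

THEOREM 4. *Suppose that Condition H holds, $\psi\equiv s\ge1+4/\gamma$, and $\bar x\in S^*$. Let $B=1+\|y^1\|+\|\bar x\|$ and $0<\epsilon<1$. After*

$$O\big(\kappa ns\,[\,n\ln n+\ln(\tau MB/\epsilon)\,]\big)$$

*calls, the current anchor and all later anchors satisfy $|c^Ty^j-v^*|+d(y^j)\le\epsilon$. The implied constant is absolute.*

*Proof.* Here (11) holds with $\chi=1$, so $K^2=432\tau B^5$. By (8) and (15),

$$v^*-c^Ty^{j+1}\le(B+\sqrt\theta K)^2/\lambda_j\le4\theta K^2/\lambda_j.$$

By (12), $c^Ty^{j+1}-v^*\le d(y^{j+1})\le K^2/\lambda_j^2$. Thus the error of $y^{j+1}$ is at most $5K^2\theta^{2-j}$. This is at most $\epsilon$ for

$$j\ge J=\lceil2+\ln(5K^2/\epsilon)/\ln\theta\rceil.$$

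By Lemmas 1 and 2 and the bound $\rho_1\le4B$, the first $J$ rounds use at most

$$1+10\kappa nsJ\ln\theta+2\kappa n\ln(MB)$$

calls. Finally, $\ln\theta=O(n\ln n)$. □

Under Condition A, take $s=5$. As $\epsilon\to0$, the count is $O(n\ln(1/\epsilon))$ with the centroid rule and $O(n^2\ln(1/\epsilon))$ with the ellipsoid rule. The first has the order of the lower bound of Nemirovski and Yudin (1983) for minimizing a Lipschitz convex function over a ball with a first-order oracle. The method does not use the values of $\tau$, $M$ or $B$.

Apart from the subproblem, the ellipsoid rule stores $O(n^2)$ numbers and uses $O(n^2)$ operations per iteration. It uses a further $O(n^3)$ operations once per round, and a round has at least $n+1$ iterations. The centroid rule requires the centroid of a polytope with at most $2n+N_j$ facets. This is expensive in $n$, but under the hypotheses of Theorem 1 the cost is bounded independently of $k$. In Theorem 4 the subproblem tolerance $h_j/\nu_j$ is at least $\theta^{-(s+2)j}$. So, for a fixed problem, the tolerances needed to reach accuracy $\epsilon$ are polynomial in $\epsilon$.

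As an application, consider the semidefinite program

$$\text{maximize }c^Tx\quad\text{subject to}\quad A_0-\sum_{i=1}^nx_iA_i\succeq0 .$$

It has the form (SIP) with $U$ the unit sphere, $a(u)_i=u^TA_iu$ and $b(u)=u^TA_0u$. A call computes an approximate extreme eigenvector, and $r$ is semialgebraic. By Theorem 3, the method with $\psi(t)=1+\lfloor t\rfloor$ converges at a linear rate to an optimal solution whenever one exists. This includes the educational testing problem treated by Hu. It also includes

$$\text{maximize }-x_1\quad\text{subject to}\quad\begin{pmatrix}0&x_1&0\\x_1&x_2&0\\0&0&1+x_1\end{pmatrix}\succeq0 .$$

Here $S=S^*=\{0\}\times[0,\infty)$ and $v^*=0$. For $t>0$, the point $x=(-1,t)$ has $r(x)\le1/t$, while $d(x)=1$ and its objective value is $1$. Thus Condition A and the Slater condition both fail, the optimal set is unbounded, and there is a positive duality gap.

The constant $\theta$ was chosen to make the proofs uniform and is very large. We have made no numerical tests and do not claim practical efficiency.
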